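# Optimal List-Decodable Linear Regression for Every Batch Size and List Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data are often pooled from many sources, of which only a fraction $\alpha\le1/2$ may be genuine. We study Gaussian linear regression in dimension $d$ with noise level $\sigma$, where each of $n$ sources supplies $b$ samples and the learner returns $L$ candidates. For $L\ge2/\alpha$, $n\ge Cd/\alpha^3$ and $d\ge3\log L$, we prove that the minimax error is, up to universal constants,
$$\sigma\sqrt{\frac{\alpha^{-2/b}-1}{1+\log(\alpha\min\{L,n/d\})/\min\{b,\log(1/\alpha)\}}}.$$
This result has three consequences: (i) it closes the gap between the known bounds for one sample per source; (ii) it gives the optimal error for every batch size; and (iii) it shows that any accuracy is attainable with a list whose size does not depend on $d$. The main tool is a Sudakov-type inequality for the length that a Gaussian process fills on the real line. For fixed parameters, we attain the same error in time polynomial in $d$. We also determine how many trusted samples are needed to turn the untrusted data into one accurate estimate.

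## 1. Introduction

Regression models are often fitted to data pooled from clinics, devices or crowd workers. Each source holds too few samples to fit the model alone, and most sources may be irrelevant, faulty or malicious. When only a fraction $\alpha\le1/2$ is genuine, the rest can imitate competing models, so no single estimate is reliable. *List-decodable learning* asks instead for a list with one accurate entry. *Semi-verified learning* uses a few trusted samples to choose that entry (Balcan et al. 2008, Charikar et al. 2017).

The basic statistical question is how accurate a list of a given size can be. For linear regression, this has remained open. With one sample per source, Diakonikolas et al. (2021) achieve error $O(\sigma\alpha^{-1}\sqrt{\log(1/\alpha)})$ with $O(1/\alpha)$ candidates. They also show that $\mathrm{poly}(1/\alpha)$ candidates cannot beat $\Omega(\sigma\alpha^{-1}/\sqrt{\log(1/\alpha)})$. To our knowledge, no matching bounds were known for longer lists or for small batches.

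### 1.1 Challenges

The adversary can make a set of regressors indistinguishable exactly when the pointwise maximum of their densities has integral at most $1/\alpha$. We therefore need a lower bound on this integral for every well-separated set. Three difficulties arise.

The first is that pairwise comparisons are not enough. They work when one batch identifies the true candidate with constant probability. For long lists, each candidate overlaps heavily with the others, and the gain comes from rare covariates.

The second is specific to regression. For Gaussian means, the likelihood ratio grows exponentially along a projection, so a large extreme projection is valuable. In regression, one extreme prediction adds at most one to the integral. The predictions must *fill* a long interval, whereas Sudakov's inequality controls only their range.

The third comes from batches. All samples in a batch share one regressor, so the integral does not factor over samples. A bound for one sample does not directly give a bound for $b$ samples.

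### 1.2 Overview and Contributions

**I. The Minimax Error.** Theorem 2 gives matching bounds in terms of $\alpha$, $b$, $L$ and $n/d$. Table 1 lists the main cases. For $b=1$, the optimal error with $\lceil2/\alpha\rceil$ candidates is of order $\sigma/\alpha$, and the earlier lower bound is attained with $\alpha^{-2}$ candidates.

| Batch size | $L=\lceil2/\alpha\rceil$ | $L\ge\alpha^{-2}$ |
|---|---|---|
| $b=1$ | $\sigma/\alpha$ | $\sigma/(\alpha\sqrt{\log L})$ |
| $b\le\log(1/\alpha)$ | $\sigma\alpha^{-1/b}$ | $\sigma\alpha^{-1/b}\sqrt{b/\log L}$ |
| $b\ge\log(1/\alpha)$ | $\sigma\sqrt{\log(1/\alpha)/b}$ | $\sigma\log(1/\alpha)/\sqrt{b\log L}$ |

*Table 1. Order of the minimax error for large $n$ and $d\ge3\log L$.*

**II. A Decoding Inequality.** Theorem 1 bounds the integral from below for every separated set, in any dimension. Its proof builds candidates whose predictions fill a long interval, then combines samples through a knockout tournament. It yields a simple estimator, which can be made polynomial in $d$ for fixed parameters (Theorem 3).

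**III. Pooling with Trusted Data.** Theorem 4 determines the number of trusted samples needed for error $\varepsilon\le\sigma$. For $b=1$ and $\sigma=1$, it is of order $\min\{d/\varepsilon^2,\ 1/(\alpha^2\varepsilon^4)\}$.

**Implications.** Knowing which samples share a source is valuable even for very small batches. A second sample per source reduces the short-list error from $\sigma/\alpha$ to $\sigma/\sqrt\alpha$. Lengthening the list helps far more slowly.

## 2. Literature Review

**List-Decodable Regression.** Karmalkar et al. (2019) and Raghavendra and Yau (2020) give sum-of-squares algorithms that are polynomial in $d$ for fixed $\alpha$. The closest statistical results are the bounds of Diakonikolas et al. (2021) quoted above, whose upper bound uses $O(d/\alpha^3)$ samples. Their statistical query lower bound also indicates that fully polynomial time should not be expected for $b=1$.

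**Regression with Batches.** Das et al. (2023) obtain error $\tilde O(\sigma/\sqrt{\alpha b})$ for $b=\tilde\Omega(1/\alpha)$. Diakonikolas et al. (2025) obtain $O(\sigma\alpha^{-\delta/2}/\sqrt b)$ for $b=\Omega_\delta(\alpha^{-\delta})$. Both algorithms are efficient and allow non-Gaussian data. Higher moment orders bring the latter guarantee toward the large-batch, short-list entry of Table 1, and we claim no novelty for the upper bound in that corner.

**High Accuracy and Trusted Data.** Chen et al. (2025) show that the optimal list size for Gaussian means at accuracy $\varepsilon$ is $\exp(\Theta(\log^2(1/\alpha)/\varepsilon^2))$. We follow their strategy of counting mass in maximum-likelihood cells, which extends an argument of Diakonikolas et al. (2018). Their use of Sudakov's inequality and of Hermite filtering also precedes ours. Chaudhuri et al. (2025) study regression with sample-dependent corruption rates, which includes the semi-verified model. They determine the squared error within a factor of $\sqrt d$.

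**Universal Coding.** The integral we study is the Shtarkov (1987) integral. Mourtada (2023) characterizes it for Gaussian location families. We need its analogue for random-design regression, where the observation has far lower dimension than the parameter. Our upper bound on it uses Hölder's inequality in the manner of Arimoto (1973).

## 3. Model Formulation

Section 3.1 describes the data, and Section 3.2 defines the performance measure. Section 3.3 identifies what the adversary can hide. Throughout, $c,C$ are positive universal constants, norms are Euclidean, and logarithms are natural. A set is *$D$-separated* if its pairwise distances are at least $D$.

### 3.1 Data Model

A genuine batch is a pair $(W,Y)$. The matrix $W\in\mathbb R^{b\times d}$ has independent $N(0,1)$ entries, and
$$Y=W\beta+\xi,\qquad \xi\sim N(0,\sigma^2I_b),$$
with $\xi$ independent of $W$. We write $P_\beta$ for its law and $p_\beta$ for its density.

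Each of $n$ batches is genuine independently with probability $\alpha\le1/2$, and the genuine batches are independent draws from $P_\beta$. An adversary who knows $\beta$ and sees the genuine batches chooses the covariates and labels of all the others. The learner knows $\alpha$ and $\sigma$.

### 3.2 List-Decoding Framework

**Performance Measure.** The minimax error $\mathcal E$ is the infimum of all $\varepsilon$ for which the following is possible. For every $\beta$ and every adversary, the learner returns at most $L$ vectors, and with probability at least $0.9$ one of them is within $\varepsilon$ of $\beta$. We express it through
$$\ell=\log(1/\alpha),\qquad h=\min\{b,\ell\},\qquad H=h(\alpha^{-2/b}-1),\qquad \rho(k)=\sqrt{\frac H{h+k}}.$$

**Remark 1 (Normalization).** Dividing the labels by $\sigma$ reduces the problem to $\sigma=1$. We use this normalization in Propositions 1–3, in Theorem 1 and in all proofs.

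### 3.3 Structural Analysis: What the Adversary Can Hide

Suppose a probability law $Q$ satisfies $Q\ge\alpha P_\beta$. By drawing outliers from $(Q-\alpha P_\beta)/(1-\alpha)$, the adversary makes the observed batches i.i.d. from $Q$.

**Proposition 1 (Hiding).** *Let $k\ge0$, and let $\mathcal B$ be the ball of radius $\rho(k)/3$ about the origin.*

*(i) For every $K\subset\mathcal B$ with $|K|\le e^k/\alpha$, one law $Q$ satisfies $Q\ge\alpha P_\beta$ for all $\beta\in K$.*

*(ii) There is a law $P_\circ$ such that every $\beta\in\mathcal B$ admits $Q_\beta\ge\alpha P_\beta$ with $\mathrm{KL}(Q_\beta\|P_\circ)\le\alpha e^{-k}$.*

Part (i) limits what a short list can achieve, however large the sample. Part (ii) limits what a small sample can achieve, even with a long list. The proof is in Appendix A.

## 4. Background: Plausibility Testing and Error Analysis

This section reduces list decoding to a geometric question. It gives a finite-sample version, for regression, of the cell-counting argument of Diakonikolas et al. (2018) and Chen et al. (2025).

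### 4.1 The Estimator

For candidates $z_1,\dots,z_M$, define the cell on which the first fits best:
$$\mathcal C(z_1;z_2,\dots,z_M)=\{(W,Y):\|Y-Wz_1\|<\|Y-Wz_i\|\text{ for all }i\ge2\}.$$
Let $\hat P$ be the empirical distribution of the observed batches.

**Algorithm 1** (inputs $M$ and $D$).

1. Call $z\in\mathbb Q^d$ *plausible* if every cell $\mathcal C=\mathcal C(z;z_2,\dots,z_M)$ with $z_2,\dots,z_M\in\mathbb Q^d$ satisfies
$$\hat P(\mathcal C)\ge\tfrac34\alpha P_z(\mathcal C)-\tfrac1{4M}.$$
2. Go through the plausible points in a fixed order. Keep each one that is at distance at least $D$ from all points already kept.
3. Return the kept points.

### 4.2 Error Analysis Framework

For a finite set $K$ and batches of size $r$, define the Shtarkov integral
$$S_r(K)=\int\max_{\beta\in K}p_\beta .$$
It is invariant under translations of $K$ and nondecreasing in $K$ and $r$.

**Proposition 2.** *Suppose every $D$-separated set $K$ of $M\ge2/\alpha$ points has $S_b(K)\ge1.8/\alpha$. Then Algorithm 1 returns fewer than $M$ points. If $n\ge CM^2d\log M$, then with probability at least $0.99$ one of them is within $2D$ of $\beta$.*

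The proof is in Appendix B. It also covers the model in which a fixed set of at least $\alpha n$ batches is genuine.

## 5. Optimal List Decoding

We now find the separation at which the hypothesis of Proposition 2 holds. Section 5.1 states the decoding bounds, and Section 5.2 derives the minimax error.

**Design Ideas.** The ratio $S_r(K)/|K|$ is the best probability of identifying a uniformly random element of $K$ from one genuine batch. Thus $S_r(K)$ is the gain over blind guessing. To make gains multiply across samples, we use the worst-case success probability
$$s_r(K)=\sup_\psi\min_{\beta\in K}P_\beta(\psi=\beta),$$
where $\psi$ ranges over randomized decoders with values in $K$. Note that $S_r(K)\ge|K|\,s_r(K)$.

We split the batch into about $h$ blocks and run a knockout tournament with one block per round. Each round needs a gain of about $\alpha^{-1/h}$. Either the blocks are single samples, or the required gain is bounded by a constant.

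### 5.1 Decoding Bounds

The first result covers both kinds of round.

**Proposition 3 (One Block).** *There is a universal $C_1\ge2$ with the following property. Let $G\ge1$ and $t\ge C_1$, and suppose that $r=1$ or $G\le6$. If $K$ is $C_1G/(t\sqrt r)$-separated and $|K|\ge Ge^{t^2}$, then $s_r(K)\ge G/|K|$.*

Thus a surplus factor of $e^{t^2}$ in the number of candidates reduces the required separation by a factor of $t$. The tournament turns this into a bound for the whole batch.

**Theorem 1.** *Let $M\ge2/\alpha$ be an integer. Every $C\rho(\log(\alpha M))$-separated set $K$ of $M$ points, in any dimension, satisfies $S_b(K)\ge1.8/\alpha$.*

### 5.2 Minimax Error and Computation

**Theorem 2.** *Let $\alpha\le1/2$, $b\ge1$, $L\ge2/\alpha$ and $n\ge Cd/\alpha^3$. Put $k=\log(\alpha\min\{L,n/d\})$. Then $\mathcal E\le C\sigma\rho(k)$. If $d\ge3\log L$, then also $\mathcal E\ge c\sigma\rho(k)$.*

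These three results are proved in Appendix C. For $L=\lceil2/\alpha\rceil$, Proposition 2 needs only $O(d\alpha^{-2}\log(1/\alpha))$ batches. For $b=1$ and $\varepsilon\le c\sigma$, the optimal list size in high dimension is $\exp(\Theta(\sigma^2/(\alpha\varepsilon)^2))$. Compared with Gaussian means, $1/\alpha$ takes the place of $\log(1/\alpha)$.

Algorithm 1 searches over infinitely many candidates. Appendix D replaces them by a finite set whose size does not depend on $d$.

**Theorem 3.** *Fix $\alpha$, $b$, $L\ge2/\alpha$ and $R$, and suppose $\|\beta\|\le R\sigma$. There is a randomized algorithm, with sample size and running time polynomial in $d$, that returns at most $L$ vectors. With probability at least $0.9$, one of them is within $C\sigma\rho(\log(\alpha L))$ of $\beta$.*

Here $C$ is universal, but the polynomial depends on the fixed parameters and has a large degree. We count convex quadratic programming and eigendecomposition as polynomial-time operations.

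## 6. Application: Pooling with a Small Trusted Sample

Suppose the learner also receives $m$ genuine samples that the adversary does not see. It can build a list of about $e^k/\alpha$ candidates from the untrusted batches, then select the one with least squared loss on the trusted samples. For $m\ge C(\ell+k)$, this gives the confidence radius
$$C\sigma\Big(\rho(k)+\sqrt{(\ell+k)/m}\Big).\tag{1}$$
A larger $k$ reduces the bias left by the adversary and increases the selection error. Minimizing (1) turns out to be optimal, unless the trusted samples alone do better.

Let $m^*(\varepsilon)$ be the least $m$ for which, given sufficiently many untrusted batches, a single estimate can achieve error $\varepsilon$ with probability $0.9$.

**Theorem 4.** *For all $d,b\ge1$, $\alpha\le1/2$ and $0<\varepsilon\le\sigma$, up to universal constants,*
$$m^*(\varepsilon)\asymp\frac{\sigma^2}{\varepsilon^2}\min\Big\{d,\ \ell+\frac{H\sigma^2}{\varepsilon^2}\Big\}.$$

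Here $H\asymp\alpha^{-2}$ for $b=1$, and $H\asymp\ell^2/b$ for $b\ge\ell$. The untrusted data replace $d$ by an effective dimension that grows with the desired accuracy. The proof is in Appendix E.

## 7. Conclusion and Future Work

We have determined the high-dimensional minimax error of list-decodable Gaussian regression for all batch sizes and all lists of size at least $2/\alpha$. We have also determined the trusted sample complexity for errors below the noise level.

Several questions remain. Our bounds need not match for $n\ll d/\alpha^3$ or $d\ll\log L$. The proofs rely on Gaussian covariates with known covariance and on a known noise level. Finally, we have not sought the best exponent in Theorem 3.

# Appendix

**Summary of Notation.** We take $\sigma=1$. The standard normal density is $\varphi$, and the $N(0,v)$ density is $\varphi_v$. The vectors $g,g'$ are independent standard Gaussians in $\mathbb R^d$. Other symbols introduced in a proof are local to it.

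## A. Proof of the Structural Properties

*Proof of Proposition 1.* Put
$$a=2(1+k/h),\qquad v=e^{(2\ell-h)/b},\qquad R^2=(v-1)/a.$$
With $x=2\ell/b$, we have $v=e^{x-\min\{1,x/2\}}$ and $v-1\ge(e^x-1)/4$. This holds for $x\le2$ because $e^{x/2}+1\le4$, and for $x\ge2$ by comparing derivatives. Hence $R^2\ge\rho(k)^2/8$, so every $\beta\in\mathcal B$ has $\|\beta\|\le R$.

Under $P_\circ$, let $W$ be standard Gaussian and let $Y\sim N(0,vI_b)$ be independent of it. Completing the square, with $v=1+aR^2$, gives
$$\int\varphi(y-u)^a\varphi_v(y)^{1-a}dy=\frac{v^{a/2}}{\sqrt{1+a^2R^2}}\exp\Big(\frac{a(a-1)u^2}{2(1+a^2R^2)}\Big).$$
The average over $u\sim N(0,\|\beta\|^2)$ is
$$v^{a/2}\big(1+a^2R^2-a(a-1)\|\beta\|^2\big)^{-1/2}\le v^{(a-1)/2}.$$
Multiplying over the $b$ samples yields
$$\int(\alpha p_\beta)^ap_\circ^{1-a}\le\alpha^av^{b(a-1)/2}=\alpha e^{-(a-1)h/2}\le\alpha e^{-k}.\tag{2}$$

For (i), Hölder's inequality and (2) give
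$$\int\max_{\beta\in K}\alpha p_\beta\le\Big(\sum_{\beta\in K}\int(\alpha p_\beta)^ap_\circ^{1-a}\Big)^{1/a}\le1.$$
Adding mass to $\max_\beta\alpha p_\beta$ produces $Q$.

For (ii), let $Q_\beta$ have density $\max\{\alpha p_\beta,\lambda p_\circ\}$, where $\lambda\in[0,1]$ makes the total mass one. Wherever this density exceeds $p_\circ$, it equals $\alpha p_\beta$. Since $\log x\le x^{a-1}$ for $x\ge1$, the divergence is at most the left side of (2). ∎

## B. Analysis of the Estimator

*Proof of Proposition 2.* Suppose $M$ points are kept, and let $K$ be their set. Consider the cell of each point against the other $M-1$. These cells are disjoint. Since ties have measure zero, their probabilities under the respective points sum to $S_b(K)$. Summing the plausibility conditions gives
$$1\ge\tfrac34\alpha S_b(K)-\tfrac14\ge1.1,$$
a contradiction.

For accuracy, we use two published bounds.

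- If $s\ge v$, then $s$ polynomials of degree at most $2$ in $v$ variables have at most $(16es/v)^v$ sign patterns (Goldberg and Jerrum 1995, Corollary 2.1). Hence the growth function of the cells satisfies $\Pi(2n)\le(32en/d)^{Md}$.
- Let $\mu_n$ be the empirical law of $n$ i.i.d. draws from $\mu$, and put $\gamma=(\log\Pi(2n)+\log400)/n$. With probability at least $0.99$, every set in the class satisfies $\mu-\mu_n\le2\sqrt{\mu\gamma}$ (Boucheron et al. 2005, Theorem 5.1). This implies $\mu_n\ge\frac34\mu-4\gamma$.

Apply the second bound to the events "the batch is genuine and lies in $\mathcal C$". Outliers can only increase the count in a cell. The assumption on $n$ gives $4\gamma\le1/(8M)$, so all cells satisfy
$$\hat P(\mathcal C)\ge\tfrac34\alpha P_\beta(\mathcal C)-\tfrac1{8M}.\tag{3}$$
If a fixed set of at least $\alpha n$ batches is genuine, applying the bound to that set also gives (3).

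Pinsker's inequality gives $\mathrm{TV}(P_z,P_\beta)\le\sqrt b\,\|z-\beta\|/2$. By (3), every rational $z$ within $1/(4M\sqrt b)$ of $\beta$ is therefore plausible. Choose one that is also within $D$ of $\beta$. Some kept point is within $D$ of it. ∎

## C. Proof of the Main Results

Section C.1 collects the tools. Sections C.2 and C.3 bound $S_r$ for one block, and Section C.4 passes to $s_r$. Sections C.5 and C.6 prove Theorems 1 and 2.

### C.1 Tools

For batches of size $r$,
$$\int\sqrt{p_\beta p_{\beta'}}=\mathbb E\,e^{-\|W(\beta-\beta')\|^2/8}=(1+\|\beta-\beta'\|^2/4)^{-r/2}.$$
This bounds both $\int\min\{p_\beta,p_{\beta'}\}$ and $P_\beta(p_{\beta'}\ge p_\beta)$. A union bound for the maximum-likelihood decoder shows that a $D$-separated set satisfies
$$s_r(K)\ge1-(|K|-1)(1+D^2/4)^{-r/2}\ge1-\frac{2(|K|-1)}{D\sqrt r}.\tag{4}$$
We also use the following inequality for nonnegative numbers:
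$$\max_ia_i\ge\sum_ia_i-\sum_{i<i'}\min\{a_i,a_{i'}\}.\tag{5}$$

Sudakov's inequality states that a finite $D$-separated set $T$ satisfies $\mathbb E\max_{\theta\in T}\langle g,\theta\rangle\ge c_0D\sqrt{\log|T|}$, with $c_0$ universal. The next lemma reaches every intermediate level.

**Lemma 1.** *Let $T$ be $D$-separated and contained in the ball of radius $R$ about the origin. For every $0\le u\le c_0D\sqrt{\log|T|}$, there is a nonempty $T_u\subset T$ such that $Z=\max_{\theta\in T_u}\langle g,\theta\rangle$ satisfies $u\le\mathbb EZ\le u+R$ and $\operatorname{Var}Z\le R^2$.*

*Proof.* Add the points of $T$ one at a time, starting with $\theta_1$. The expected maximum starts at zero. Adding $\theta$ raises it by at most $\mathbb E\langle g,\theta-\theta_1\rangle_+\le R$. Stop when it first reaches $u$, which happens by Sudakov's inequality. The variance bound is the Gaussian Poincaré inequality, since $Z$ is $R$-Lipschitz in $g$. ∎

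### C.2 One Sample

**Lemma 2.** *There is a universal $c_1\in(0,1]$ with the following property. Let $\Gamma\ge1$, and let $J\ge1$ be an integer. Suppose the pairwise distances in $K$ exceed $2^{1-J}\Gamma$, and $|K|\ge\Gamma\exp(8\cdot4^J)$. Then $S_1(K)\ge c_1\Gamma$.*

*Proof.* Recall that $S_1(K)=\mathbb E\int\max_{\theta\in K}\varphi(y-\langle w,\theta\rangle)\,dy$, where $w\sim N(0,I_d)$.

*Step 1: choosing a scale.* Put $R_i=2^{-i}\Gamma$ and $N_0=|K|$. For $1\le i\le J$, let $N_i$ be the larger of $\Gamma$ and the maximum number of points of $K$ in a closed ball of radius $R_i$. By separation, $N_J=\Gamma$.

Choose $j\in\{0,\dots,J\}$ to maximize $N_j\exp(8\cdot4^j)$. The assumption on $|K|$ gives $j<J$, and
$$N_i/N_j\le\exp(-6\cdot4^i)\qquad(j<i\le J).\tag{6}$$
In particular $N_j>\Gamma$. Write $R=R_j$. If $j=0$, let $K'=K$. Otherwise, let $K'$ consist of $N_j$ points of $K$ in a ball of radius $R$, translated to have center $0$.

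Let $\mu$ be uniform on $K'$, and put $\omega(x)=\min\{1,3/x\}$, with $\omega(0)=1$. Draw $\theta,\theta'$ independently from $\mu$, and let $\Delta=\|\theta-\theta'\|$. By (6),
$$\mathbb P(\Delta\le R_i)\le e^{-6\cdot4^i}\quad(j<i\le J),\qquad \mathbb P(\Delta=0)\le e^{-6\cdot4^J}/\Gamma.$$
Distinct points have $\Delta>R_J$. Summing over $\{\Delta=0\}$ and the shells $R_{i+1}<\Delta\le R_i$ gives
$$\mathbb E\big[\omega(\Delta)\mathbf 1\{\Delta\le R/2\}\big]\le\frac1\Gamma\sum_{i>j}6\cdot2^ie^{-6\cdot4^i}\le\frac{e^{-16\cdot4^j}}\Gamma.\tag{7}$$
When $\Delta>R/2$, we have $\omega(\Delta)\le6/R$. Set $q=\lceil R/25\rceil$, so that $\binom q2\cdot7/R\le0.14q$.

*Step 2: the case $j=0$.* Draw $q$ independent points from $\mu$. For each pair, the expected overlap $\int\min\{p_\theta,p_{\theta'}\}$ is at most $\mathbb E\,\omega(\Delta)\le7/R$. By (5), $S_1(K)\ge0.86q\ge\Gamma/30$.

*Step 3: random groups for $j\ge1$.* Let $\nu=\lceil\exp(4^j)\rceil$. A *group* consists of $\nu$ independent draws from $\mu$, conditioned on all pairwise distances exceeding $R/2$. By (6), the conditioning event has probability at least $1-\nu^2e^{-24\cdot4^j}\ge1/2$. Each member of a group therefore has law at most $2\mu$.

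Draw $q$ independent groups. By (7), any two of them, $T$ and $T'$, satisfy
$$\mathbb E\max_{\theta\in T,\,\theta'\in T'}\omega(\|\theta-\theta'\|)\le\frac6R+\frac{4\nu^2e^{-16\cdot4^j}}\Gamma\le\frac7R.\tag{8}$$

*Step 4: filling one interval.* Write $w=(g+g')/\sqrt2$, with $g,g'$ independent of the groups. Fix $0\le u\le c_0\Gamma/2$. Since $(R/2)\sqrt{\log\nu}\ge\Gamma/2$, Lemma 1 applies to every group at level $u$. Let $\theta_i$ maximize $\langle g,\cdot\rangle$ over the resulting subset of group $i$, and put $X_i=\langle w,\theta_i\rangle$.

The vector $g'$ is independent of $(g,\theta_i)$. Hence $\mathbb E(X_i-u/\sqrt2)^2\le(2R^2+R^2)/2$. Let $I_u$ be the interval with center $u/\sqrt2$ and half-length $2(R+1)$. Chebyshev's inequality gives
$$\mathbb E\int_{I_u}\varphi(y-X_i)\,dy\ge1-\frac{1.5R^2+1}{4(R+1)^2}\ge\frac12.$$

Given the groups and $g$, the difference $X_i-X_{i'}$ is Gaussian with variance $\|\theta_i-\theta_{i'}\|^2/2$. Whatever its mean,
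$$\mathbb E_{g'}\int\min\{\varphi(y-X_i),\varphi(y-X_{i'})\}\,dy\le\mathbb E_{g'}e^{-(X_i-X_{i'})^2/8}\le\Big(1+\frac{\|\theta_i-\theta_{i'}\|^2}8\Big)^{-1/2}.$$
The right side is at most $\omega(\|\theta_i-\theta_{i'}\|)$. By (5) and (8),
$$\mathbb E\int_{I_u}\max_{\theta\in K}\varphi(y-\langle w,\theta\rangle)\,dy\ge\frac q2-0.14q\ge\frac q4\ge\frac{R+1}{104}.$$

*Step 5: summing over intervals.* Let $u$ run over the multiples of $6(R+1)$ in $[0,c_0\Gamma/2]$. The intervals $I_u$ are disjoint, and there are at least $c_0\Gamma/(12(R+1))$ of them. Thus $S_1(K)\ge c_0\Gamma/1248$. ∎

### C.3 One Block, on Average

**Lemma 3.** *There is a universal $C_2$ with the following property. Let $G\ge1$ and $t\ge C_2$, and suppose that $r=1$ or $G\le24$. If $K$ is $C_2G/(t\sqrt r)$-separated and $|K|\ge Ge^{t^2}$, then $S_r(K)\ge G$.*

*Proof.* First let $r=1$. Take $\Gamma=G/c_1$, and let $J$ be the largest integer with $8\cdot4^J\le t^2/2$. Then $2^{1-J}\Gamma<16\Gamma/t$. For large $C_2$, we have $J\ge1$ and $|K|\ge\Gamma e^{t^2/2}$, so Lemma 2 applies. Since $S_r\ge S_1$, enlarging $C_2$ also covers every $r$ up to a universal constant $r_0$.

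It remains to show $S_r(K)\ge24$ for $r>r_0$. Put $A=192$, $R=A/\sqrt r$ and $r_0=(A+A^2)^2$. If $K$ contains $48$ points that are $R$-separated, (4) gives $S_r(K)\ge24$.

Otherwise, $47$ balls of radius $R$ cover $K$. One of them contains a subset $T$ with $|T|\ge e^{t^2}/47\ge e^{t^2/4}$. Translate its center to $0$. For large $C_2$, Lemma 1 applies to $T$ at level $u=A^2/\sqrt r$.

Taking likelihood ratios with respect to $P_0$,
$$S_r(K)=\mathbb E\max_{\theta\in K}\exp\big(\langle W\theta,\xi\rangle-\|W\theta\|^2/2\big).$$
The vector $g=W^\top\xi/\|\xi\|$ is standard Gaussian and independent of $\xi$. Given $\xi$, it is also independent of $W'=(I-\xi\xi^\top/\|\xi\|^2)W$. Moreover,
$$\|W\theta\|^2=\langle g,\theta\rangle^2+\|W'\theta\|^2,\qquad \mathbb E\big[\|W'\theta\|^2\mid\xi,g\big]=(r-1)\|\theta\|^2.$$

Choose $\theta$ to attain $Z=\max_{T_u}\langle g,\cdot\rangle$. We have $\mathbb E\|\xi\|\ge\sqrt{r/2}$ and $\mathbb EZ^2\le(u+R)^2+R^2$. Jensen's inequality now gives
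$$\log S_r(K)\ge\mathbb E\|\xi\|\,\mathbb EZ-\frac{\mathbb EZ^2}2-\frac{(r-1)R^2}2\ge\frac{A^2}{\sqrt2}-\frac{(A+A^2)^2}{2r}-\frac{A^2}2\ge\log24.\qquad∎$$

### C.4 From Average to Worst Case

*Proof of Proposition 3.* Let $N=|K|$. By the minimax theorem, $s_r(K)$ is the minimum over priors $\pi$ of
$$V=\int\max_{\beta\in K}\pi_\beta\,p_\beta.$$
Fix a prior, and order its weights as $\pi_1\ge\dots\ge\pi_N$. Put $N_1=\lceil4Ge^{t^2/4}\rceil$, and take $C_1\ge\max\{8C_2,4\}$.

For $i\ge N_1$, apply Lemma 3 with parameters $(4G,t/2)$ to the first $i$ points. It gives $V\ge4G\pi_i$. These indices therefore have total weight at most $VN/(4G)$.

Split the remaining points into at most $4te^{t^2/4}+1$ groups of size at most $\lceil G/t\rceil$. By (4), each group has $s_r\ge1-2/C_1\ge1/2$. Its total weight is therefore at most $2V$.

Adding the weights, and using $N/G\ge e^{t^2}$ with $C_1$ large,
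$$1\le V\Big(\frac N{4G}+8te^{t^2/4}+2\Big)\le\frac{VN}G.\qquad∎$$

### C.5 The Tournament

Let $s_r(N,D)$ be the infimum of $s_r(K)$ over $D$-separated sets of size $N$.

**Lemma 4.** $s_{r+r'}(NN',D)\ge s_r(N,D)\,s_{r'}(N',D)$.

*Proof.* Split the set into $N'$ groups of size $N$. Apply a decoder for each group to the first $r$ samples, obtaining one winner per group. The true point wins its group with probability at least $s_r(N,D)$, up to an arbitrarily small loss. The winners form a $D$-separated set of size $N'$. Decode among them using the other $r'$ samples, which are independent of the first round. ∎

*Proof of Theorem 1.* Put $k=\log(\alpha M)$, and let $D=C\rho(k)$ be the separation.

*Case $k\le4C_1^2h$.* Since $2\ell\ge1$,
$$e^{2(\ell+3)/b}-1=e^{6/b}(e^{2\ell/b}-1)+(e^{6/b}-1)\le2e^6(\alpha^{-2/b}-1).$$
Also $\rho(k)^2\ge(\alpha^{-2/b}-1)/(1+4C_1^2)$. For large $C$, it follows that $(1+D^2/4)^{b/2}\ge e^{\ell+3}\ge20/\alpha$. By (4), any $\lceil2/\alpha\rceil$ points of $K$ have $s_b\ge0.9$. Thus $S_b(K)\ge1.8/\alpha$.

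*Case $k>4C_1^2h$.* Set
$$J=\min\{b,\lceil\ell\rceil\},\quad r=\lfloor b/J\rfloor,\quad G=2e^{\ell/J},\quad t^2=\frac k{2J},\quad N=\lfloor M^{1/J}\rfloor.$$
Then $J\le2h$, so $t\ge C_1$. We also have $N\ge Ge^{2t^2}/4\ge Ge^{t^2}$. Either $J=b$ and $r=1$, or $J=\lceil\ell\rceil$ and $G\le6$.

Since $r\ge b/(2J)$, the separation required by Proposition 3 satisfies
$$\frac{C_1^2G^2}{t^2r}\le\frac{16C_1^2}k\cdot\frac{e^{2\ell/J}J^2}b.$$
If $J=b$, then $2\ell/b\ge1$ and $b\le2h$, so the last factor is at most $4H$. Otherwise $h=\ell$, and it is at most $4e^2\ell^2/b\le15H$. Since $H/k\le2\rho(k)^2$, the separation $D$ suffices for large $C$.

Take a subset of $K$ with $N^J$ points. Proposition 3 and Lemma 4 show that it has $s_b\ge(G/N)^J$. Hence $S_b(K)\ge G^J\ge2/\alpha$. ∎

### C.6 The Minimax Error

*Proof of Theorem 2, upper bound.* Let $x=n/d\ge C/\alpha^3$, and take
$$M=\min\big\{L,\ \lceil2\alpha^{-1}(\alpha x)^{1/5}\rceil\big\}.$$
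Then $2/\alpha\le M\le3x^{7/15}$, so the sample condition of Proposition 2 holds for large $C$. Also $\log(\alpha M)\ge k/5$, which gives $\rho(\log(\alpha M))\le\sqrt5\,\rho(k)$. Apply Theorem 1 and Proposition 2.

*Lower bound.* By a volume argument, a ball of radius $4\varepsilon$ contains $2^d$ points with pairwise distances greater than $2\varepsilon$. Let $\beta$ be uniform on $N\ge2L$ of them. A list of size $L$ comes within $\varepsilon$ of at most $L$ of these points. If the learner succeeds with probability $0.9$, data processing bounds the mutual information from below:
$$I(\beta;\text{data})\ge\mathrm{KL}\big(\mathrm{Ber}(0.9)\,\|\,\mathrm{Ber}(L/N)\big)\ge0.9\log\frac NL-0.33\ge0.4\log\frac NL.\tag{9}$$
We apply this twice with $\varepsilon=\rho(k')/12$. The condition $d\ge3\log L$ ensures $2^d\ge2L$.

- Take $N=2L$ and $k'=\log(2\alpha L)$. Proposition 1(i) makes the information zero, contradicting (9).
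- Take $N=2^d$ and $k'=\log(10\alpha n/d)$. Proposition 1(ii) bounds the information by $n\alpha e^{-k'}=d/10$. The right side of (9) is at least $0.14d$, again a contradiction.

The smaller choice of $k'$ is at most $k+\log10$. Since $h\ge\log2$, we have $\rho(k+\log10)\ge\rho(k)/3$. ∎

## D. The Polynomial-Time Algorithm

*Proof of Theorem 3.* Put $M=L$ and $\eta=1/(4M\sqrt b)$. In this proof, $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\alpha,b,L,R$, but not on $d$. We first construct $O(1)$ candidates, one of which is within $\eta$ of $\beta$. For this we use only the first sample $(x_i,y_i)$ of each batch.

*Step 1: a nonnegative test.* Fix $z$ such that $s=\|\beta-z\|$ lies in $[\eta,R]$. Put $v=(\beta-z)/s$ and $e=y-\langle z,x\rangle$. For a genuine sample, $e=s\langle v,x\rangle+\xi$.

Fix $J=\lceil16/\alpha\rceil$ consecutive disjoint intervals $I_j$ of length $4(R+1)$, with centers $a_j=O(1)$. Let
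$$f_j(u)=\exp(\mu_ju/2-\mu_j^2/4),\qquad\mu_j=a_j/s.$$
Then $f_j^2$ is the density of $N(\mu_j,1)$ relative to $N(0,1)$. For a genuine sample,
$$\mathbb E\big[f_j(\langle v,x\rangle)^2\mathbf 1\{e\in I_j\}\big]=\mathbb P\big(N(a_j,1+s^2)\in I_j\big)\ge3/4.$$

The squared Hermite coefficients of $f_j$ are the Poisson$(\mu_j^2/4)$ probabilities. Its truncation $\tilde f_j$ to a suitable degree $t=O(1)$ therefore has Gaussian $L^2$ norm at most $1$ and is within $0.1$ of $f_j$. It follows that
$$F_z(x,y)=\sum_j\tilde f_j(\langle v,x\rangle)^2\,\mathbf 1\{e\in I_j\}$$
is nonnegative and has genuine mean at least $J/2\ge8/\alpha$.

Let $\Psi(x)$ list the orthonormal Hermite polynomials of degree at most $2t$, and let $\Phi=(\Psi(x)\mathbf 1\{e\in I_j\})_{j\le J}$. Then $F_z=\langle\theta,\Phi\rangle$, where $\|\theta\|^2=\sum_j\mathbb E\tilde f_j^4\le J9^t$ by Gaussian hypercontractivity. The learner can compute $\Phi$ from $z$. It does not need to know $\theta$.

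*Step 2: two sample events.* With $n=d^{O(1)}$ and probability at least $0.98$,
$$\frac1n\sum_{i\text{ genuine}}\Psi(x_i)\Psi(x_i)^\top\preceq I,\qquad\frac1n\sum_{i\text{ genuine}}F_z(x_i,y_i)\ge3\quad\text{for all such }z.\tag{10}$$
The first sum has mean $\alpha I$, so Chebyshev's inequality in Frobenius norm suffices. For the second, truncate $F_z$ at $J9^t$, which lowers its mean by at most $1$. Its level sets are Boolean combinations of $O(1)$ halfspaces, so they have VC dimension $O(d)$. Uniform convergence gives the claim.

Since the intervals are disjoint, the first bound in (10) also holds with $\Phi$ in place of $\Psi$, for every $z$.

*Step 3: filtering.* Let $\lambda=4J9^t$. Over $w\in[0,1]^n$, minimize
$$\|T\|^2+\frac\lambda n\sum_i(1-w_i),\qquad T=\frac1n\sum_iw_i\Phi_i.$$
Comparison with $w=0$ gives $\|T\|^2\le\lambda$. By optimality, $w_i<1$ implies $\langle T,\Phi_i\rangle\ge\lambda/2$. By (10), at most $4n/\lambda$ genuine samples have $w_i<1$.

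By Cauchy–Schwarz, those samples contribute at most $\sqrt{4/\lambda}\,\|\theta\|\le1$ to the second sum in (10). Outliers contribute nonnegatively, so $\langle\theta,T\rangle\ge2$.

*Step 4: a descent direction.* The degree-zero coordinates contribute at most $1$ to $\langle\theta,T\rangle$. View each remaining block of $T$, for an interval $j$ and a degree $p\ge1$, as a symmetric tensor. Its Frobenius norm is at most $\sqrt\lambda$, and the matching block of $\theta$ is an $O(1)$ multiple of $v^{\otimes p}$. Some block therefore has inner product at least $\gamma_0=\Omega(1)$ in absolute value with $v^{\otimes p}$.

Flatten that block into a $d\times d^{p-1}$ matrix $A$. Then $v^\top AA^\top v\ge\gamma_0^2$ and $\operatorname{tr}AA^\top\le\lambda$. At most $2\lambda/\gamma_0^2$ eigenvalues of $AA^\top$ exceed $\gamma_0^2/2$. One of the corresponding unit eigenvectors $u$ satisfies $\langle u,v\rangle^2\ge\gamma_0^2/(2\lambda)$.

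List these eigenvectors for all blocks, with both signs. One of these $O(1)$ vectors satisfies $\langle u,\beta-z\rangle\ge\gamma$, where $\gamma=\eta\gamma_0/\sqrt{2\lambda}$. For that vector,
$$\|\beta-z-\gamma u\|^2\le\|\beta-z\|^2-\gamma^2.$$
Start from $z=0$ and branch over all listed steps to depth $\lceil R^2/\gamma^2\rceil$. The tree has $O(1)$ nodes, and one of them is within $\eta$ of $\beta$.

*Step 5: pruning.* Run Algorithm 1 with these nodes in place of $\mathbb Q^d$, and with $D$ from Theorem 1. Estimate the $O(1)$ cell probabilities by simulation, all within $1/(10M)$ with probability $0.99$. This changes each test by less than $0.04/M$.

The node near $\beta$ still passes, by (3) and because $\frac18+\frac3{64}+0.04<\frac14$. The list-size contradiction in Appendix B also persists, since $1.1-0.04>1$. ∎

## E. Pooling with Trusted Data

*Proof of Theorem 4, upper bound.* Least squares on the trusted samples has mean squared error $d/(m-d-1)$. Hence $Cd/\varepsilon^2$ trusted samples suffice.

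Alternatively, take $k\ge\log2$ and $M=\lceil e^k/\alpha\rceil$. By Theorem 1 and Proposition 2, we obtain fewer than $M$ candidates. With probability $0.99$, one of them has an error vector $\theta_1$ of norm at most $C\rho(k)$.

Condition on the list. Let $W$ and $\xi$ be the trusted design and noise, and put $\tau=\sqrt{2\log(200M)}$. Suppose $m\ge C\log M$. By chi-square and Gaussian tail bounds, with probability $0.98$ every candidate's error vector $\theta$ satisfies
$$m\|\theta\|^2/2\le\|W\theta\|^2\le2m\|\theta\|^2,\qquad|\langle\xi,W\theta\rangle|\le\tau\|W\theta\|.$$
The selected error vector $\hat\theta$ minimizes $\|W\theta\|^2-2\langle\xi,W\theta\rangle$. Therefore $(\|W\hat\theta\|-\tau)^2\le(\|W\theta_1\|+\tau)^2$, and
$$\|\hat\theta\|\le2\|\theta_1\|+2\tau\sqrt{2/m}.$$
This proves (1). Taking $k=\log2+CH/\varepsilon^2$ and $m\ge C(\ell+k)/\varepsilon^2$ gives error at most $\varepsilon$.

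*Lower bound.* Put
$$k=\max\{0,\ H/(144\varepsilon^2)-h\},\qquad N=\min\{2^d,\lfloor e^k/\alpha\rfloor\}\ge2.$$
Choose $N$ points in the ball of radius $4\varepsilon$ about the origin, with pairwise distances greater than $2\varepsilon$. Let $\beta$ be uniform on them.

The adversary can make the untrusted data independent of $\beta$. If $k=0$, this holds because $\sum_\beta\alpha P_\beta$ has mass at most one. If $k>0$, then $4\varepsilon=\rho(k)/3$, and Proposition 1(i) applies.

Each trusted sample has divergence $\|\beta\|^2/2\le8\varepsilon^2$ from its law at $\beta=0$. The total information is thus at most $8m\varepsilon^2$. By (9) with $L=1$,
$$m\ge\frac{\log N}{20\varepsilon^2}.$$
Finally, $\log N\ge c\min\{d,\ell+k\}$. Since $h\le\ell$, we have $\ell+k\ge\max\{\ell,\ H/(144\varepsilon^2)\}$, which completes the proof. ∎
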